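# Sampling Outside the Domain in Noisy Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian process bandit optimization, a function is normally sampled on the same set over which it is maximized. We ask what is gained by also sampling outside that set.

For the squared exponential kernel in $d$ dimensions, outside queries reduce the time needed for simple regret $\epsilon$ from $\Theta\big(\epsilon^{-2}(\log\frac1\epsilon/\log\log\frac1\epsilon)^d\big)$ to $\Theta\big(\epsilon^{-2}(\log\frac1\epsilon)^{d/2}\big)$. The latter is exactly the lower bound of Scarlett, Bogunovic and Cevher. We determine the minimax simple regret up to a constant factor for every limit on the number and distance of the outside queries. Among kernels with radially non-increasing spectral density, the gain is bounded if and only if the spectral tail is bounded below by an exponential. For cumulative regret, the best known lower bound survives outside queries, and any algorithm with optimal simple regret must have cumulative regret $T^{1-o(1)}$.

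## I. Introduction

Consider maximizing an unknown function of bounded norm in a reproducing kernel Hilbert space (RKHS) from noisy samples. The points that are acceptable as a final answer need not be the only ones that can be tested. A simulator, for example, can evaluate designs that could never be built. A stationary kernel defines a model on all of $\mathbb R^d$, so the model itself determines what such tests are worth.

The question is suggested by the lower bounds of Scarlett, Bogunovic and Cevher [1]. Their hard functions are band-limited needles that are small on all of $\mathbb R^d$ and are only afterwards cropped to the domain. For the squared exponential (SE) kernel, this gives $(\log T)^{d/2}$ needles. Recent lower bounds [5], [7] replace this number by $(\log T/\log\log T)^d$.

We show that the whole difference comes from forbidding queries outside the domain. To accuracy $1/T$, a function in the SE ball has bandwidth $O(\sqrt{\log T})$. It can form narrower needles inside the domain, but only by being much larger outside, where a small fraction of the queries can detect it.

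### A. Setup

Let $D_a=[-a,a]^d$, with $D_\infty=\mathbb R^d$. The domain is $D=D_1$. We consider kernels
$$k(x,x')=\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}\kappa(\|\xi\|)\,d\xi,\qquad k(x,x)=1,\tag{1}$$
where $\kappa\ge0$ is non-increasing. These include the Matérn and rational quadratic kernels, and the SE kernel, for which $\kappa(w)\propto e^{-l^2w^2/2}$. The *spectral tail* is
$$\tau(w)=\Big(\int_{\|\xi\|>w}\kappa(\|\xi\|)\,d\xi\Big)^{1/2}.\tag{2}$$
The RKHS on $\mathbb R^d$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$ for which
$$\|f\|_k^2=\int|\hat f(\xi)|^2/\kappa(\|\xi\|)\,d\xi\tag{3}$$
is finite, with $0/0=0$. Let $\mathcal F$ be its ball of radius $B$. The restrictions of these functions to $D$ form the usual RKHS ball on $D$. Write $f_W$ for the part of $f$ with frequencies $\|\xi\|\le W$. By Cauchy–Schwarz, every $f\in\mathcal F$ satisfies
$$\int|\hat f|\le B,\qquad \|f-f_W\|_\infty\le B\tau(W).\tag{4}$$

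In round $t\le T$, a possibly randomized algorithm chooses $x_t\in\mathbb R^d$ and observes $y_t$, which is $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. It finally reports $x^{(T)}\in D$. There are two performance measures:

- **Simple regret:** $r^{(T)}=\max_Df-f(x^{(T)})$.
- **Cumulative regret:** $R_T=\sum_{t=1}^T(\max_Df-f(x_t))$.

An algorithm has *reach* $a$ and *budget* $m$ if all its queries lie in $D_a$ and at most $m$ of them lie outside $D$. Let $r_T^*(a,m)$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E[r^{(T)}]$ over such algorithms. The two extremes are $r_T^{\rm in}=r_T^*(1,0)$ and $r_T^{\rm out}=r_T^*(\infty,T)$.

### B. Related Work

Regret upper bounds in terms of information gain originate in [2], and [4] treats simple regret. The lower bounds of [1] were refined in [3]. For the SE kernel, Iwazaki [5] obtained $(\log T/\log\log T)^d$ in place of $(\log T)^{d/2}$ on the sphere. Ma and Scarlett [7], using the information gain estimates of Janz, Akhavan and Tsybakov [6], proved the corresponding cumulative regret bound on the cube, with an upper bound larger by $\sqrt{\log T}$. These works confine the queries to the domain. The exponential threshold in our Theorem 2 parallels a threshold for effective dimension in [6].

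Separate sampling and target sets appear in transductive linear bandits [8] and transductive active learning [9]. We know of no minimax rates for the present problem. Conflicts between simple and cumulative regret go back to [10], where they concern gap-dependent rates. The conflict found here is between two minimax rates. The closest statistical work we know is Ibragimov's on estimating and extrapolating analytic functions observed on an interval [11].

Several of our tools are borrowed:

- The change of measure follows [1], with needles controlled through their sum of squares as in [7].
- Band-limited functions that oscillate rapidly on an interval are known as superoscillations [12]. Building them from Chebyshev polynomials is an old device of antenna design [13].
- Our optimization routine adapts the square-root potential of [14], and our norming sets come from [15], [16].

## II. Main Results

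Throughout, $L=\log T$. All constants depend only on $d,k,B,\sigma$, and $T$ exceeds a threshold depending only on these. For a reach $a$ and budget $m$, define
$$\bar a=\min\{a,\sqrt L\},\qquad \chi=\frac{\sqrt L}{\bar a},\qquad w_a=\frac{\chi\sqrt L}{\log(e\chi)},\qquad \Lambda=\log\frac{T}{\max\{m,1\}},\tag{5}$$
$$n^*=\min\Big\{\frac L{\log L},\ w_a+\frac{\Lambda}{\log(e+\Lambda/w_a)}\Big\}.\tag{6}$$
Since $1\le\chi\le\sqrt L$, we have
$$w_a\ge\sqrt L,\qquad \frac{L}{\log L}\le\bar aw_a=\frac{L}{\log(e\chi)}\le L.\tag{7}$$

**Theorem 1 (Simple Regret).** *For the SE kernel, uniformly over $a\in[1,\infty]$ and $m\in\{0,\dots,T\}$,*
$$r_T^*(a,m)=\Theta\Big(\sqrt{(n^*)^d/T}\Big).$$

In particular:

- $r_T^{\rm out}=\Theta(\sqrt{L^{d/2}/T})$ and $r_T^{\rm in}=\Theta(\sqrt{(L/\log L)^d/T})$.
- The full gain is obtained if and only if $a=\Omega(\sqrt L)$ and $m\ge Te^{-O(\sqrt L)}$. A vanishing fraction of outside queries therefore suffices.
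- A fixed margin around $D$ gains only a constant factor, and so does a budget of $T^{0.99}$.
- If $a=L^\alpha$ and $m\approx Te^{-L^\beta}$ with $\alpha,\beta\in[0,1]$, then $n^*=L^{\max\{1/2,\,1-\alpha,\,\beta\}+o(1)}$.

For a general kernel, let $W_T>0$ be the unique solution of $\tau(W)^2=W^d/T$. It is non-decreasing in $T$.

**Theorem 2 (General Kernels).** *For every kernel of the form (1):*

1. *$r_T^{\rm out}=\Theta\big(\sqrt{W_T^d/T}\big)$.*
2. *$r_T^{\rm in}=O(r_T^{\rm out})$ if and only if there is a constant $C$ such that $\tau(w)\ge e^{-Cw}$ for all $w\ge1$.*

Outside queries thus gain at most a constant factor for the Matérn and rational quadratic kernels. They gain an unbounded factor for band-limited kernels, and for $\kappa(w)\propto e^{-w^\gamma}$ with $\gamma>1$.

**Theorem 3 (Cumulative Regret).** *Consider the SE kernel with unrestricted queries. There is a constant $\Lambda_0$ such that the following hold uniformly over $\Lambda\in[\Lambda_0,L/5]$, with suprema over $f\in\mathcal F$.*

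1. *Every algorithm with $\sup\mathbb E[R_T]\le Te^{-\Lambda}$ has $\sup\mathbb E[r^{(T)}]=\Omega\big(\sqrt{(\sqrt L+\Lambda/\log\Lambda)^d/T}\big)$.*
2. *Some algorithm has $\sup\mathbb E[R_T]\le Te^{-\Lambda}$ and $\sup\mathbb E[r^{(T)}]=O\big(\sqrt{((\sqrt L+\Lambda)\log L)^d/T}\big)$.*
3. *Every algorithm has $\sup\mathbb E[R_T]=\Omega\big(\sqrt{T(L/\log L)^d}\big)$. This holds even when $f$ is promised to attain its supremum over $\mathbb R^d$ inside $D$.*

Parts 1 and 2 determine the trade-off up to powers of $\log\log T$. By part 1, the rate $r_T^{\rm out}$ requires cumulative regret at least $Te^{-O(\sqrt L\log L)}$. Cumulative regret $O(T^{0.99})$ already forfeits the entire gain.

**Comparison with existing bounds.** The table summarizes the SE case.

| | Queries in $D$ | Queries anywhere |
|---|---|---|
| Simple regret | $\Theta\big(\sqrt{(L/\log L)^d/T}\big)$, Theorem 1 | $\Theta\big(\sqrt{L^{d/2}/T}\big)$, Theorem 1 |
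| Cumulative regret, lower bound | $\Omega\big(\sqrt{T(L/\log L)^d}\big)$, [7] | the same, Theorem 3 |
| Cumulative regret, upper bound | $O\big(\sqrt{TL(L/\log L)^d}\big)$, [7] | inherited from [7] |

With unrestricted queries, the simple regret bound of [1] is therefore tight, while its cumulative regret bound is not. The case $m=0$ of Theorem 1 also removes the factor $\sqrt L$ from the simple regret upper bound implied by [7].

## III. Construction of the Hard Functions

### A. Function Class

Fix $0<\omega_0\le1/\sqrt d$ with $\tau(2\omega_0)>0$. Let $\hat h$ be a smooth, even, non-negative function of integral one supported on $\|\xi\|\le\omega_0$. Then $h$ is a Schwartz function with $|h|\le1$ everywhere and $h\ge\cos1>1/2$ on $D$.

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. It satisfies $|\mathsf T_n(u)|\le1$ for $|u|\le1$, and $1\le|\mathsf T_n(u)|\le(2|u|)^n$ for $|u|\ge1$. Let $\ell_1,\dots,\ell_n$ be the Lagrange basis at its zeros $u_1,\dots,u_n$. Discrete orthogonality of the Chebyshev polynomials gives, for real $u$,
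$$\sum_{j=1}^n\ell_j(u)^2=\frac1n\Big(1+2\sum_{i=1}^{n-1}\mathsf T_i(u)^2\Big)\le2\max\{1,\mathsf T_n(u)^2\}.\tag{8}$$

A *carrier* is a nonzero odd trigonometric polynomial $q$ on $\mathbb R$, of any period, such that $\mu:=\max_{[-1,1]}|q|\le1$. The function $s=q/\mu$ maps $[-1,1]$ onto itself. We define $M=n^d$ needles by
$$\phi_j(x)=h(x)\prod_{i=1}^d\ell_{j_i}(s(x_i)),\qquad j\in\{1,\dots,n\}^d.\tag{9}$$
For each $j$, there is a point $z_j\in D$ with $s(z_{j,i})=u_{j_i}$ for all $i$. At this point $\phi_j(z_j)\ge1/2$. By (8),
$$S(x):=\sum_j\phi_j(x)^2\le2^dh(x)^2\prod_{i=1}^d\max\{1,\mathsf T_n(s(x_i))^2\}.\tag{10}$$
In particular, $S\le2^d$ on $D$. The choice of carrier controls the size of $S$ elsewhere.

### B. Bounding the RKHS Norm

Let $p$ be a trigonometric polynomial with frequencies in $[-\Omega,\Omega]^d$, and let $i\in\{1,2\}$. The spectrum of $h^ip$ lies in the ball of radius $\sqrt d\,\Omega+i\omega_0$. By (3), the monotonicity of $\kappa$, and Plancherel's identity,
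$$\|h^ip\|_k\le C\|p\|_\infty\,\kappa(\sqrt d\,\Omega+i\omega_0)^{-1/2}.\tag{11}$$
For the SE kernel, the last factor is at most $Ce^{l^2d\Omega^2/2}$.

Suppose that $q$ has frequencies in $[-\Omega/n,\Omega/n]$ and that $\|q\|_\infty\le\Gamma$, where $\Gamma\ge1$. Then (8) and (11) give
$$\|\phi_j\|_k\le C(2\Gamma/\mu)^{nd}\,\kappa(\sqrt d\,\Omega+\omega_0)^{-1/2}.\tag{12}$$

## IV. Bounding the Regret from Below

### A. Auxiliary Lemma

**Lemma 1.** *Let $f_0$ and $f_j=f_0+\epsilon\phi_j$, $j=1,\dots,M$, be any functions in $\mathcal F$ with $\max_Df_j\ge\epsilon/2$ for $j\geq 1$, and put $S=\sum_j\phi_j^2$. Consider an algorithm whose report lies in a set $U\subseteq\mathbb R^d$. Suppose that:*

1. *$\epsilon^2\,\mathbb E_0\sum_tS(x_t)\le\sigma^2M/4$, where $\mathbb E_j$ denotes expectation under $f_j$.*
2. *Each $x\in U$ has $f_j(x)\le\max_Df_j$ for all $j$, and $f_j(x)>\epsilon/4$ for at most $M/4$ indices.*

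*Then $\mathbb E_j[r^{(T)}]\ge\epsilon/8$ for some $j$.*

*Proof.* By the chain rule, the divergences $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ have average $\epsilon^2\mathbb E_0\sum_tS(x_t)/(2\sigma^2M)\le1/8$. By Pinsker's and Jensen's inequalities, the total variation distances have average at most $1/4$. Hence
$$\frac1M\sum_j\mathbb P_j\big[f_j(x^{(T)})>\epsilon/4\big]\le\frac14+\frac14.$$
The regret is non-negative, and is at least $\epsilon/4$ on the complementary event. ∎

If $f_0=0$, $U=D$ and $S\le C_0$ on $D$, then condition 2 holds whenever $M\ge64C_0$. With the needles (9), we always take
$$\epsilon=\sigma\sqrt{n^d/(2^{d+3}T)}.\tag{13}$$
Condition 1 then reads $\mathbb E_0\sum_tS(x_t)\le2^{d+1}T$.

### B. Lower Bound in Theorem 1

Fix a small constant $\delta\le1/(2d)$, and let $n=\lfloor\delta n^*/16\rfloor$. Since $n^*\ge\sqrt L$, this tends to infinity uniformly in $a$ and $m$.

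**Choosing the carrier.** We construct $q$ with three properties:

(i) Its frequencies are at most $\delta\sqrt L/n$ in absolute value.

(ii) $|q|\le1$ on $[-a,a]$, and $|q|\le e^{\delta L/n}$ on $\mathbb R$.

(iii) $\mu\ge\min\{1,\delta w_a/(4n)\}$.

If $a>\sqrt L$, then $w_a=\sqrt L$, and $q(x)=\sin(\delta\sqrt L\,x/n)$ has all three.

If $a\le\sqrt L$, put $N=aw_a$ and $\omega=\sqrt L/N$. By (7), $\omega a\le1$ and $\delta N/n\ge16$. Let $J$ be the largest odd integer at most $\delta N/n$, so that $J\ge\delta N/(2n)$. Take
$$q(x)=\mathsf T_J\Big(\frac{\sin\omega x}{\omega a}\Big).$$
Property (i) holds because $J\omega\le\delta\sqrt L/n$. For (ii), the argument of $\mathsf T_J$ lies in $[-1,1]$ when $|x|\le a$. Moreover $2/(\omega a)\le e\chi$, so $\|q\|_\infty\le(e\chi)^{\delta N/n}=e^{\delta L/n}$.

For (iii), on $[0,1]$ we have $|q|=|\sin\theta|$, where $\theta(x)=J\arcsin(\sin(\omega x)/(\omega a))$. This angle is continuous, with $\theta(0)=0$. Since $\omega\le1$, we also have $\theta(1)\ge J\sin(1)/a$. Thus $\mu\ge\min\{1,J/(2a)\}$, which gives (iii).

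**Bounding the needles.** Write $\psi=\Lambda/\log(e+\Lambda/w_a)$. If $\mu<1$, then (iii) gives $n>\delta w_a/4$. Together with $n\le\delta(w_a+\psi)/16$, this implies $n\le\delta\psi/8$. Consequently
$$\frac2\mu\le\frac{8n}{\delta w_a}\le\frac\Lambda{w_a},\qquad\text{and so}\qquad(2/\mu)^n\le e^{\delta\Lambda}.$$
Whether or not $\mu<1$, it follows that $|\mathsf T_n(s)|\le e^{\delta\Lambda}$ on $[-a,a]$ and that $(2/\mu)^n\le e^{\delta L}$.

By (10), $S\le2^de^\Lambda$ on $D_a$. Every algorithm with reach $a$ and budget $m$ therefore has
$$\sum_tS(x_t)\le2^d(T+me^\Lambda)\le2^{d+1}T.$$
By (12), for small enough $\delta$,
$$\|\phi_j\|_k\le C\exp\big(2d\delta L+l^2d\delta^2L/2\big)\le CT^{1/4}.$$
Thus $\epsilon\phi_j\in\mathcal F$ for the choice (13), and Lemma 1 with $f_0=0$ gives the lower bound. ∎

### C. Lower Bounds in Theorem 2

**Part 1.** Let $W=W_T$, and first suppose that $W$ exceeds a sufficiently large constant. Fix a real Schwartz function $h_0$ with $h_0(0)=1$ and spectrum in $\{1/2<\|\xi\|<1\}$. Define
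$$c_i=(2^iW)^d\kappa(2^iW),\qquad \bar c=\sum_{i\ge0}c_i,\qquad\phi(x)=\sum_{i\ge0}\frac{c_i}{\bar c}\,h_0(2^iWx).$$
Comparison with the integrals of $\kappa$ over dyadic shells shows that $\tau(W)^2/C\le\bar c<\infty$.

The summands of $\phi$ have disjoint spectra, and $\|h_0(2^iW\cdot)\|_k^2\le C/c_i$ whenever $c_i>0$. Hence $\|\phi\|_k^2\le C/\bar c\le C'/\tau(W)^2$. Also $\phi(0)=1$ and $|\phi(x)|\le C(1+W\|x\|)^{-d}$.

The translates of $\phi$ by the points of $D\cap W^{-1}\mathbb Z^d$ thus form $M\ge W^d$ needles with $S\le C$ on all of $\mathbb R^d$. Lemma 1 applies with $f_0=0$ and $\epsilon=c\,\tau(W)=c\sqrt{W^d/T}$, for a small constant $c$.

If instead $W_T$ is below that constant, we need only $r_T^{\rm out}=\Omega(T^{-1/2})$. Consider the two functions $\pm cT^{-1/2}k(0,\cdot)$. Their observation laws have divergence $O(c^2)$. At every point of $D$, their regrets sum to $\Omega(cT^{-1/2})$, because $k(0,\cdot)$ is not constant on $D$. Pinsker's inequality gives the bound.

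**Part 2, necessity.** Suppose that $r_T^{\rm in}=O(r_T^{\rm out})$. By the upper bound in part 1, proved in Section V-C, there is a constant $C_1$ with $r_T^{\rm in}\le C_1\sqrt{W_T^d/T}$ for all $T\ge1$.

Fix a large constant $b$, and let $w\ge2\omega_0$ satisfy $\kappa(w)>0$. Take $n=\lceil bw\rceil$ and $q(x)=\sin(wx/(2\sqrt d\,n))$. Then $\mu\ge1/(8\sqrt d\,b)$, and (12) gives
$$\|\phi_j\|_k\le C(16\sqrt d\,b)^{nd}\kappa(w)^{-1/2}.$$
Hence $\epsilon\phi_j\in\mathcal F$ for the choice (13) at the horizon $T=\lceil e^{C_bw}/\kappa(w)\rceil$, where $C_b$ does not depend on $w$.

Lemma 1 now gives $r_T^{\rm in}\ge c\sqrt{n^d/T}$, with $c$ independent of $b$. For large enough $b$, this forces $W_T\ge2w$. Therefore
$$\tau(2w)^2\ge\tau(W_T)^2=W_T^d/T\ge w^d\kappa(w)e^{-C_b'w}.$$
By monotonicity, $\tau(w)^2\le\tau(2w)^2+Cw^d\kappa(w)$. It follows that $\tau(w)\le e^{C''w}\tau(2w)$ for all $w\ge2\omega_0$, the case $\kappa(w)=0$ being trivial.

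Iterating from $w=2\omega_0$ gives $\tau(w)\ge\tau(2\omega_0)e^{-C''w}$ at each $w=2^i\omega_0$, $i\ge1$. Monotonicity of $\tau$ then gives the required bound for all $w\ge1$. ∎

### D. Lower Bounds in Theorem 3

The term $\sqrt L$ in part 1 follows from Theorem 1. For the other term, we add a background function that makes the informative queries costly.

**Construction.** Fix a small $\delta$, and then a large $\Lambda_0$. Set
$$\rho=e^{-\Lambda},\qquad n=\lfloor\delta\Lambda/\log\Lambda\rfloor,\qquad\omega=\delta\sqrt\Lambda/n,\qquad q(x)=\sin\omega x.$$
By the choice of $\Lambda_0$, $\omega$ is as small as we wish, and $2/\mu=2/\sin\omega\le\Lambda$. Hence $(2/\mu)^n\le e^{\delta\Lambda}$. Define
$$A(x)=\prod_{i=1}^d\big(1+\mathsf T_n(s(x_i))^2\big)-1,\qquad G=h^2A,\qquad f_0=-\rho G,\qquad f_j=f_0+\epsilon\phi_j,$$
with $\epsilon$ as in (13). Since $\rho\ge T^{-1/5}$, we have $\epsilon\le\rho/2^{d+2}$.

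The function $A$ takes values in $[0,2^de^{2d\delta\Lambda}]$, and its frequencies lie in $[-2\delta\sqrt\Lambda,2\delta\sqrt\Lambda]^d$. For small $\delta$, (11) and (12) give $\|G\|_k,\|\phi_j\|_k\le Ce^{\Lambda/2}$. Thus $f_0$ and all the $f_j$ have norm at most $2Ce^{-\Lambda/2}\le B$.

Since $G(z_j)=0$, we have $\max_Df_0=0$ and $\max_Df_j\ge\epsilon/2$. Finally, (10) gives
$$S\le2^d(h^2+G).\tag{14}$$

**Checking condition 1.** Under $f_0$, the regret in round $t$ is $\rho G(x_t)$. So $\mathbb E_0[R_T]\le\rho T$ implies $\mathbb E_0\sum_tG(x_t)\le T$. By (14), $\mathbb E_0\sum_tS(x_t)\le2^{d+1}T$.

**Checking condition 2 with $U=\mathbb R^d$.** If $f_j(x)>\epsilon/4$, then $\phi_j(x)>(1+G(x))/4$. By (14), this happens for at most $2^{d+4}\le M/4$ indices.

Now let $x\notin D$. If $\|x\|_\infty\le\pi/(2\omega)$, then $|s(x_i)|\ge1$ for some $i$, so $A(x)\ge1$ and $h(x)^2\le G(x)$. Otherwise $h(x)^2\le2^{-d-4}$, because $\omega$ is small. In both cases $S(x)\le\frac1{16}+2^{d+1}G(x)$, and hence
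$$f_j(x)\le\frac\epsilon4+\epsilon\sqrt{2^{d+1}G(x)}-\rho G(x)\le\frac\epsilon4+\frac{2^{d-1}\epsilon^2}\rho<\frac\epsilon2.$$
Each $f_j$ therefore attains its global supremum in $D$, as does $f_0$.

**Combining.** Lemma 1 proves part 1. For part 3, take $\Lambda=L/5$. If $\mathbb E_0[R_T]>T^{4/5}$, there is nothing to prove. Otherwise, apply Lemma 1 to the algorithm that reports a uniformly random one of its queries. This gives $\mathbb E_j[R_T]\ge T\epsilon/8$ for some $j$. ∎

## V. Bounding the Regret from Above

### A. Auxiliary Lemmas

The class $\mathcal F$ is equicontinuous. We may therefore fix a finite set $X\subset D$ with $\max_Xf\ge\max_Df-1/T$ for all $f\in\mathcal F$.

Write $\|\cdot\|_E$ for the supremum norm on a set $E$, and $\mathcal P_n$ for the polynomials of total degree at most $n$. Put $e_n(\varphi)=\inf_{p\in\mathcal P_n}\|\varphi-p\|_D$.

The first lemma, proved in the appendix, avoids a union bound over $X$.

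**Lemma 2.** *Let $X'\subseteq X$ be nonempty, let $Z\subset\mathbb R^d$ be finite, and let $g$ be a known function. Let $v_z:X'\to\mathbb R$, $z\in Z$, be known weights such that*
$$\sum_z|v_z(x)|\le K,\qquad\sum_z\Big(\sum_x\pi(x)|v_z(x)|\Big)^{1/2}\le H$$
*for every $x\in X'$ and every distribution $\pi$ on $X'$. Put*
$$F=g+\sum_z(f-g)(z)\,v_z,\qquad V=\sigma^2+\|f-g\|_Z^2.$$
*There is an algorithm that makes $T$ queries in $Z$ and reports $\hat x\in X'$ with*
$$\mathbb E\big[\max_{X'}f-f(\hat x)\big]\le\frac{H(3+5KV)}{\sqrt T}+2\|F-f\|_{X'}.$$

Call $Z$ a *$K$-norming set for $\mathcal P_n$ on $E$* if $\|p\|_E\le K\|p\|_Z$ for all $p\in\mathcal P_n$.

**Lemma 3** ([15], [16])**.** *Every cube contains a $2^d$-norming set for $\mathcal P_n$ with $(4n+1)^d$ points. For $n\ge2$, every finite subset of $\mathbb R^d$ contains an $e^{2d}$-norming set with $O((n\log n)^d)$ points.*

*Proof.* For univariate $p$ of degree at most $n$, Bernstein's inequality bounds the derivative of $p(\cos\theta)$ by $n\|p\|_{[-1,1]}$. The points $\cos(j\pi/4n)$ are therefore norming with constant $(1-\pi/8)^{-1}<2$. Apply this in each coordinate.

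For a finite set $E$, put $r=\lceil\log n\rceil$. The restriction of $\mathcal P_{rn}$ to $E$ has dimension $J\le(rn+1)^d\le e^{2dr}$. Choose $J$ points $Z\subseteq E$ maximizing the absolute Vandermonde determinant. Their Lagrange functions are bounded by one on $E$. Interpolating $p^r$ gives $\|p\|_E^r\le J\|p\|_Z^r$. ∎

Suppose that $Z\subset D$ is $K$-norming for $\mathcal P_n$ on $X'$, with $K=O(1)$. By the Hahn–Banach theorem, there are weights with $\sum_z|v_z(x)|\le K$ and $p(x)=\sum_zp(z)v_z(x)$ for all $p\in\mathcal P_n$. They give $\|F-f\|_{X'}\le(K+1)e_n(f-g)$, and Cauchy–Schwarz permits $H=\sqrt{K|Z|}$. Lemma 2 then yields
$$\mathbb E\big[\max_{X'}f-f(\hat x)\big]\le C\Big(\sqrt{|Z|/T}\,\big(1+\|f-g\|_D^2\big)+e_n(f-g)\Big).\tag{15}$$
If queries may be placed anywhere in $D$, we can take $X'=X$ and $|Z|=(4n+1)^d$.

**Lemma 4.** *Let $1\le a<\infty$ and $N\ge1$.*

1. *For $f\in\mathcal F$ and $W>0$, some $P\in\mathcal P_N$ has $\|f-P\|_{D_a}\le B\tau(W)+B(e\sqrt d\,aW/N)^N$.*
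2. *If $Q\in\mathcal P_N$ and $n\ge2eN/a$, then $e_n(Q)\le(eN/(an))^n\|Q\|_{D_a}$.*

*Proof.* For part 1, replace $e^{i\xi\cdot x}$ in the integral for $f_W$ by its Taylor polynomial of degree $N-1$. The remainder is at most $|\xi\cdot x|^N/N!\le(e\sqrt d\,aW/N)^N$. Now use (4).

For part 2, assume $\|Q\|_{D_a}=1$ and fix $x\in D$. The polynomial $\zeta\mapsto Q(a\zeta x)$ has degree at most $N$ and is bounded by one on $[-1,1]$. By Bernstein's growth inequality [17, Ch. 4], its modulus at complex $\zeta$ is at most
$$\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^N\le e^{N|\zeta|}.$$
Cauchy's estimate on $|\zeta|=j/N$ shows that the homogeneous part of $Q$ of degree $j$ is at most $(eN/(aj))^j$ in absolute value at $x$. Sum over $j>n$. ∎

For the SE kernel, $\tau(C_0\sqrt L)\le1/T$ for some constant $C_0$. Let $a\le\sqrt L$ and $N=\lceil C_1aw_a\rceil$, where $C_1\ge2$ is a large constant. Since $\log(e\chi)\le2\sqrt\chi$, we have $N/(a\sqrt L)\ge C_1\sqrt\chi/2$. Part 1 of Lemma 4, with $W=C_0\sqrt L$, and (7) give $P\in\mathcal P_N$ with
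$$\|f-P\|_{D_a}\le B/T+B(e\chi)^{-N/2}\le2B/T.\tag{16}$$

The next lemma is where outside queries are used. The pilot estimate $g$ may be much less accurate than the target regret. However, its error is a polynomial that is controlled on the large cube $D_a$, and so on $D$ it is very close to a polynomial of much lower degree.

**Lemma 5.** *Consider the SE kernel. Let $1\le a\le\sqrt L$, $\sqrt T/2\le m\le T$, and $\Lambda=\log(T/m)$. There is an integer*
$$n=\Theta\big(w_a+\Lambda/\log(e+\Lambda/w_a)\big)$$
*such that at most $m$ non-adaptive queries in $D_a$ yield a polynomial $g$ with*
$$\mathbb E\|f-g\|_D^2\le CL^{2d}/m,\qquad\mathbb E\,e_n(f-g)\le C/\sqrt T.$$

*Proof.* Take $N$ and $P$ from (16). Let $Z$ be the norming set for $\mathcal P_N$ on $D_a$ from Lemma 3, so that $|Z|=O(L^d)$. Query each $z\in Z$ exactly $\lfloor m/|Z|\rfloor$ times, and let $\bar y_z$ be the average observation. Choose $g\in\mathcal P_N$ to minimize $\max_z|g(z)-\bar y_z|$. Then
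$$\|g-P\|_{D_a}\le2^{d+1}\max_z|\bar y_z-P(z)|.$$
Bounding the largest squared noise by the sum of the squares, and using (16), gives $\mathbb E\|g-P\|_{D_a}^2\le CL^{2d}/m$. The first claim follows.

Put $u=\Lambda/w_a$ and $n=\lceil C_2(w_a+\Lambda/\log(e+u))\rceil$. Since $\log(e+u)\le\sqrt{e+u}$, we have $n\ge C_2w_a\sqrt{e+u}/2$. Also $N/a\le(C_1+1)w_a$. For a large constant $C_2$, it follows that $eN/(an)\le\frac12(e+u)^{-1/2}$, and so
$$(eN/(an))^n\le e^{-w_a-\Lambda}\le e^{-\sqrt L}\,m/T.$$
Applying part 2 of Lemma 4 to $P-g$ gives
$$\mathbb E\,e_n(f-g)\le2B/T+CL^de^{-\sqrt L}\sqrt m/T\le C'/\sqrt T.\qquad∎$$

### B. Completion of the Proof of Theorem 1

Taking $a=1$ in (16) gives $e_N(f)\le2B/T$ for some $N=O(L/\log L)$. By (15) with $g=0$,
$$r_T^{\rm in}=O\big(\sqrt{(L/\log L)^d/T}\big).$$
This matches the first term in (6). It also settles the case $m<\sqrt T$, since then $\Lambda\ge L/2$ and $n^*=\Omega(L/\log L)$.

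If $m\ge\sqrt T$, apply Lemma 5 with reach $\bar a$ and budget $m/2$. Halving the budget changes the second term in (6) by at most $\log2$. Conditionally on $g$, apply (15) with the remaining queries, of which there are at least $T/2$. Averaging over $g$ gives simple regret $O(\sqrt{n^d/T})$, which matches the second term in (6). ∎

### C. Completion of the Proof of Theorem 2

**Part 1.** Choose a real Schwartz function $\varphi$ such that $\int\varphi(x)e^{-i\xi\cdot x}dx$ equals one on $[-1,1]^d$ and vanishes outside $(-\pi,\pi)^d$. Poisson summation gives the sampling formula
$$f_W(x)=\sum_{j\in\mathbb Z^d}f_W(j/W)\,\varphi(Wx-j).$$
Apply Lemma 2 with $X'=X$, $g=0$, $Z=\{j/W:\|j\|_\infty\le J\}$ and $v_{j/W}(x)=\varphi(Wx-j)$. Then $K=O(1)$. For large enough $J$, (4) gives $\|F-f\|_X\le(K+1)B\tau(W)+1/T$.

To bound $H$, partition $D$ into $\lceil W\rceil^d$ cubes $I$ of side at most $2/W$. By the rapid decay of $\varphi$ and Cauchy–Schwarz,
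$$\sum_z\Big(\sum_x\pi(x)|v_z(x)|\Big)^{1/2}\le\sum_I\sqrt{\pi(I)}\sum_z\sup_I|v_z|^{1/2}\le C\lceil W\rceil^{d/2}.$$
Taking $W=W_T\ge W_1>0$ proves the upper bound.

**Part 2, sufficiency.** Suppose that $\tau(w)\ge e^{-Cw}$ for $w\ge1$. Then $W_T\to\infty$ and $W_T^d/T\ge e^{-2CW_T}$, so $W_T=\Omega(L)$. We can therefore choose $n=O(W_T)$ with $n\ge\max\{L,e^2\sqrt d\,W_T\}$.

Part 1 of Lemma 4 gives $e_n(f)\le B\tau(W_T)+B/T$. By (15) with $g=0$ and part 1 of the theorem, $r_T^{\rm in}=O(\sqrt{W_T^d/T})=O(r_T^{\rm out})$. ∎

### D. Completion of the Proof of Theorem 3

It remains to prove part 2. Let $\rho=e^{-\Lambda}/(2B+2)$, so that $\rho=\Omega(T^{-1/5})$. Apply Lemma 5 with $a=\sqrt L$ and $m=\rho T$. This gives $n=O(\sqrt L+\Lambda)$, and the error $\mathcal E=\|f-g\|_D$ satisfies $\mathbb E[\mathcal E^2]\le CL^{2d}/(\rho T)$.

Let
$$X'=\{x\in X:g(x)\ge\max_Xg-\rho\}.$$
Use the remaining queries in (15), with a norming set $Z\subseteq X'$ of size $O((n\log n)^d)$ from Lemma 3.

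Each pilot query has regret at most $2B$. Each later query has regret at most $\rho+2\mathcal E+1/T$, and $\mathbb E[\mathcal E]=o(\rho)$. Hence
$$\mathbb E[R_T]\le(2B+2)\rho T=Te^{-\Lambda}.$$

The set $X'$ contains a maximizer of $g$ over $X$. It also contains a maximizer of $f$ over $X$ unless $2\mathcal E>\rho$. Therefore
$$\mathbb E\big[\max_Xf-\max_{X'}f\big]\le\mathbb E\big[2\mathcal E\,\mathbf 1\{2\mathcal E>\rho\}\big]\le4\,\mathbb E[\mathcal E^2]/\rho=O(L^{2d}T^{-3/5}).$$
Together with (15) and Lemma 5, this gives simple regret $O(\sqrt{(n\log n)^d/T})$. Finally, $\log n=O(\log L)$. ∎

## VI. Conclusion

For the SE kernel, the gap between $(\log T)^{d/2}$ and $(\log T/\log\log T)^d$ is the price of keeping the queries inside the domain. Outside queries remove it for simple regret, but not for cumulative regret.

Two gaps remain. The bounds in parts 1 and 2 of Theorem 3 differ by powers of $\log\log T$, and part 3 is a factor $\sqrt{\log T}$ below the upper bound of [7]. We have also not addressed computational efficiency or the dependence on $B$ and $\sigma$.

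## Appendix: Proof of Lemma 2

For each signed node $i=(z,\pm)$, put
$$u_i(x)=\max\{\pm v_z(x),0\},\qquad\theta_i=\pm(f-g)(z).$$
Discard the indices with $u_i\equiv0$. If none remain, then $F=g$ is known and the claim is immediate.

Extend $g$, $u_i$ and $F$ linearly to distributions $\pi$ on $X'$. Then
$$F=g+\sum_i\theta_iu_i,\qquad\sum_iu_i\le K,\qquad\sum_i\sqrt{u_i}\le H':=\sqrt2H.$$

**Algorithm.** Let $\eta=T^{-1/2}$ and $\lambda=1/(2\eta H')$. In round $t$, choose $\pi_t$ to maximize the concave function
$$\Phi_{t-1}(\pi)=\sum_{s<t}\hat F_s(\pi)+\frac2\eta\sum_i\sqrt{u_i(\pi)}.$$
The square root has infinite slope at zero, so $u_i(\pi_t)>0$ for all $i$. Put $H_t=\sum_i\sqrt{u_i(\pi_t)}$, and draw $i=(z,\pm)$ with probability $q_i=\sqrt{u_i(\pi_t)}/H_t$.

Query $z$, set $Y=\pm(y_t-g(z))$, and let $\bar Y$ be $Y$ clipped to $[-\lambda,\lambda]$. Define
$$\vartheta_t=\bar Y/q_i,\qquad\hat F_t=g+\vartheta_tu_i.$$
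After round $T$, report a sample from $\frac1T\sum_t\pi_t$.

**One round.** For the drawn index $i$ and any $\pi$, write $\alpha_t=\sqrt{u_i(\pi_t)}$ and $\Delta=\sqrt{u_i(\pi)}-\alpha_t$. We use the identity
$$2\sqrt{u'}=2\sqrt u+\frac{u'-u}{\sqrt u}-\frac{(\sqrt{u'}-\sqrt u)^2}{\sqrt u}.$$
Together with the first-order optimality of $\pi_t$, it gives $\Phi_{t-1}(\pi)\le\Phi_{t-1}(\pi_t)-\Delta^2/(\eta\alpha_t)$. Hence
$$\Phi_t(\pi)\le\Phi_{t-1}(\pi_t)+\hat F_t(\pi_t)+\vartheta_t(2\alpha_t\Delta+\Delta^2)-\frac{\Delta^2}{\eta\alpha_t}.$$
Clipping ensures $\eta\alpha_t|\vartheta_t|=\eta H_t|\bar Y|\le1/2$. The last two terms therefore sum to at most
$$2\alpha_t\vartheta_t\Delta-\frac{\Delta^2}{2\eta\alpha_t}\le2\eta\alpha_t^3\vartheta_t^2.$$

**Summing.** Since $\max\Phi_0\le2H'/\eta$, every $x\in X'$ satisfies
$$\sum_t\hat F_t(x)\le\max\Phi_T\le\frac{2H'}\eta+\sum_t\big(\hat F_t(\pi_t)+2\eta\alpha_t^3\vartheta_t^2\big).\tag{17}$$

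Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ rounds. Given $i$, the variable $Y$ has mean $\theta_i$ and second moment at most $V$. Thus
$$\mathbb E_t[\alpha_t^3\vartheta_t^2]\le V\sum_i\frac{u_i(\pi_t)^{3/2}}{q_i}\le H'KV.$$
Moreover $|Y-\bar Y|\le Y^2/(4\lambda)$. It follows that $|\mathbb E_t\hat F_t(\pi)-F(\pi)|\le\eta H'KV/2$ for every $\pi$.

Taking expectations in (17), with $x$ a maximizer of $F$, gives
$$\max_{X'}F-\mathbb E[F(\hat x)]\le\frac{2H'}{\eta T}+3\eta H'KV\le\frac{H(3+5KV)}{\sqrt T}.$$
Replacing $F$ by $f$ costs at most $2\|F-f\|_{X'}$. ∎
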